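# A Short Proof for Improving Minimum Spanning Trees by Upgrading Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the *upgrading minimum spanning tree problem*. In a graph with $n$ nodes and nonnegative integer edge weights and node costs, upgrading a node lowers the weights of its edges. One seeks a cheapest set of upgrades after which some spanning tree has weight at most $D$. Krumke et al. gave an $\mathcal O(\log n)$-approximation algorithm that respects the bound $D$, provided that the edge weights lie in a range of polynomial length. This paper contains the following:

1. We give a short, self-contained proof of their theorem. The algorithm is a greedy rule without parameters, and its only subroutine is an ordinary minimum spanning tree computation.
2. By a separate short argument, we remove the restriction on the range of the weights.

**Keywords.** Approximation algorithms, Greedy algorithms, Node upgrading, Spanning trees.

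## 1 Introduction and Problem Formulation

### 1.1 Motivation

New equipment at one site of a network can speed up all links at that site. A natural way to decide where to install it is to choose, again and again, the site with the largest saving per unit cost. This rule has a blind spot. A link may improve only when both of its ends are upgraded, and then neither end looks useful alone.

Krumke et al. [KM+99] overcome this by searching for a profitable star of nodes, with the help of an approximation scheme for constrained spanning trees. We show that a simpler remedy suffices: force the first choice, continue with the natural rule, and keep the best prefix.

### 1.2 Preliminary Definitions

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and $m$ edges. Every node $v$ has an integer cost $c(v)\ge0$, and $c(W):=\sum_{v\in W}c(v)$. Every edge $e$ has integer weights $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$. Upgrading $W\subseteq V$ gives $e$ the weight $d_W(e):=d_{|e\cap W|}(e)$. We abbreviate $W\cup\{v\}$ to $W+v$.

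A *weight function* is a map $\ell:E\to\mathbb Z_{\ge0}$. Inequalities and minima of weight functions are taken edge by edge. We write $\mathrm{MST}(\ell)$ for the weight of a minimum spanning tree (MST) of $G$ under $\ell$.

### 1.3 Problem Definition

**Definition 1 (Upgrading MST Problem)** *The input is a graph as above and an integer $D$. A set $W\subseteq V$ is* feasible *if $\mathrm{MST}(d_W)\le D$. The task is to find a feasible set of least cost.*

When a feasible set exists, we fix a cheapest one, $W^*$, and put $\mathrm{OPT}:=c(W^*)$. An algorithm has *performance* $(\alpha,1)$ if it returns a feasible set of cost at most $\alpha\cdot\mathrm{OPT}$, or correctly reports that no set is feasible.

## 2 Summary of Results and Related Work

### 2.1 Summary of Results

Let $D_0:=\max_e d_0(e)$ and $D_2:=\min_e d_2(e)$.

**Assumption 2** *$D_0-D_2\le p(n)$ for a fixed polynomial $p$.*

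Under this assumption, the main theorem of [KM+99, Theorem 9] gives performance $((1+\varepsilon)^2\mathcal O(\log n),1)$ in polynomial time for every fixed $\varepsilon>0$. We prove the following.

1. Under Assumption 2, a greedy algorithm has performance $(\mathcal O(\log n),1)$. This is the full statement of their theorem, and Section 3 contains the whole proof.
2. With a preprocessing step and a final step, the performance is $(\mathcal O(\log n),1)$ for all nonnegative integer weights (Section 4).

The proof in [KM+99] decomposes an optimal tree into claws and apportions the total saving among their edges. It then encodes the search for a claw as a two-cost spanning tree problem and calls the approximation scheme of Ravi and Goemans [RG96]. It also guesses both the cost of the claw and the optimal cost. Section 3 replaces all of this by two elementary lemmas. The constant hidden in the $\mathcal O$-notation is larger here: the coefficient of the logarithm is $4$, against $2(1+\varepsilon)^2$ in their analysis.

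### 2.2 Related Work

Node upgrading was introduced by Paik and Sahni [PS95]. The closest work to ours is [KM+99], which also proves a logarithmic hardness of approximation result. From that paper we retain the outer loop that selects a set of best ratio, the view of an optimal tree as a union of stars, and the closing potential argument. Greedy selection of star-like pieces also underlies the node-weighted Steiner tree algorithm of Klein and Ravi [KR95].

The tools in Section 3 are known. Running one greedy procedure inside another and keeping the best prefix is the two-level case of the recursive greedy method [KP99, CC+99], which Calinescu and Zelikovsky [CZ05] extended to polymatroids. Truncating the objective at its target is customary in submodular covering [Wol82]. Lemma 4 is a form of the familiar diminishing returns property of MSTs (compare [KM+99, Lemma 14]). We prove it from a standard component-counting formula, used for example in [CRT05]. Our contribution is the combination in Lemma 5, which makes constrained spanning trees unnecessary.

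Section 4 adapts two ideas from non-metric $k$-median. One is the final step of Chrobak et al. [CK+08], which removes a small remaining excess with one more purchase. The other is the capping of large costs, as in Young [You25]. We know of no earlier proof of Theorem 6.

## 3 The Algorithm

### 3.1 Overview of the Algorithm

We measure progress by the *excess*
$$\phi(\ell):=\max\{0,\ \mathrm{MST}(\ell)-D\},\qquad \phi(W):=\phi(d_W).$$
Enlarging $W$ never increases $\phi(W)$, and $W$ is feasible exactly when $\phi(W)=0$. For $W\subsetneq U$, the *ratio* of the move from $W$ to $U$ is
$$\rho(W,U):=\frac{\phi(W)-\phi(U)}{c(U\setminus W)}.$$
All nodes of cost zero are upgraded at the outset, so every denominator that occurs is positive. In each iteration the algorithm tries every node as a forced first choice, extends that choice greedily, and makes the best move it has seen.

### 3.2 Algorithm and Performance Guarantee

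> **Algorithm GREEDY UPGRADE**
>
> 1. If $\phi(V)>0$, report that no set is feasible and stop. Otherwise let $W:=\{v:c(v)=0\}$.
> 2. While $\phi(W)>0$:
>
>    (a) For each $v\in V$, start from $U:=W+v$ and, until $U=V$, add to $U$ a node $w\notin U$ that maximizes $\rho(U,U+w)$. The successive values of $U$, from $W+v$ to $V$, form the *chain of $v$*.
>
>    (b) Among all sets $U\ne W$ in these chains, choose one that maximizes $\rho(W,U)$, and let $W:=U$.
> 3. Return $W$.

**Theorem 3** *GREEDY UPGRADE runs in polynomial time and has performance $(4+4\ln R,\,1)$, where $R:=\max\{1,(n-1)(D_0-D_2)\}$. Under Assumption 2, its performance is therefore $(\mathcal O(\log n),1)$.*

### 3.3 Savings Are Subadditive

Two nodes can save more together than separately. The next lemma says that this cannot happen for reductions of edge weights.

**Lemma 4** *Let $\ell_1,\dots,\ell_k\le\ell$ be weight functions, and let $h:=\min\{\ell,\ell_1,\dots,\ell_k\}$. Then*
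$$\mathrm{MST}(\ell)-\mathrm{MST}(h)\le\sum_{i=1}^k\bigl(\mathrm{MST}(\ell)-\mathrm{MST}(\ell_i)\bigr),$$
*and the same inequality holds with $\phi$ in place of $\mathrm{MST}$.*

**Proof.** Let $G_t(\ell)$ be the graph on $V$ formed by the edges with $\ell(e)\le t$, and let $\kappa_t(\ell)$ be its number of components. Kruskal's algorithm selects exactly $\kappa_t(\ell)-1$ edges of weight greater than $t$. Hence
$$\mathrm{MST}(\ell)=\sum_{t=0}^\infty\bigl(\kappa_t(\ell)-1\bigr).\tag{1}$$

Fix $t$, and extend a maximal forest $F$ of $G_t(\ell)$ to a maximal forest of $G_t(h)$. This adds $\kappa_t(\ell)-\kappa_t(h)$ edges, each lying in some $G_t(\ell_i)$. The added edges that lie in $G_t(\ell_i)$ form, together with $F$, a forest of $G_t(\ell_i)$. There are thus at most $\kappa_t(\ell)-\kappa_t(\ell_i)$ of them. Summing over $i$ and $t$ proves the first claim.

For every $\ell'\le\ell$ we have $\phi(\ell)-\phi(\ell')=\min\{\phi(\ell),\,\mathrm{MST}(\ell)-\mathrm{MST}(\ell')\}$. The second claim follows because $x\mapsto\min\{\phi(\ell),x\}$ is nondecreasing and subadditive for $x\ge0$. □

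### 3.4 A Good Move in Each Iteration

**Lemma 5** *In an iteration that starts with the set $W$, some chain contains a set $U\neq W$ with $\rho(W,U)\ge\phi(W)/(4\,\mathrm{OPT})$.*

**Proof.** The set $W$ is infeasible and contains all nodes of cost zero, so $\mathrm{OPT}>0$. Put $\lambda:=\phi(W)/(2\,\mathrm{OPT})$. For $v\in W^*$, let $U_v$ be the first set in the chain of $v$ such that
$$\phi(U_v)-\phi(U_v+w)\le\lambda c(w)\quad\text{for all }w\in V.\tag{2}$$
Such a set exists, since $V$ satisfies (2). Every greedy step from $W+v$ to $U_v$ had ratio greater than $\lambda$, so
$$g_v:=\phi(W)-\phi(U_v)\ \ge\ \lambda\, c\bigl(U_v\setminus(W+v)\bigr).\tag{3}$$
We show that, for some $v$, the saving $g_v$ also pays for $v$ itself.

Let $T^*$ be an MST under $d_{W^*}$, rooted anywhere. For $v\in W^*$, let $K_v$ be the set of children of $v$ that belong to $W^*$. The sets $K_v$ are disjoint, so $\sum_v c(K_v)\le\mathrm{OPT}$. Let $\ell_v$ be the minimum of $d_{U_v}$ and the functions $d_{U_v+w}$, $w\in K_v$. Lemma 4 and (2) give
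$$\phi(U_v)-\phi(\ell_v)\le\lambda c(K_v).\tag{4}$$

Next let $h$ be the minimum of $d_W$ and the functions $\ell_v$, $v\in W^*$. Every edge $e$ of $T^*$ satisfies $h(e)\le d_{W^*}(e)$:

- If $e$ has no end in $W^*$, then $h(e)\le d_W(e)\le d_0(e)$.
- If $v$ is its only end in $W^*$, then $h(e)\le d_{U_v}(e)\le d_1(e)$.
- If $e$ joins $v\in W^*$ to a child $w\in W^*$, then $h(e)\le d_{U_v+w}(e)=d_2(e)$.

Thus $\phi(h)=0$. Since every $\ell_v\le d_W$, Lemma 4 applies again, and with (4) it gives
$$2\lambda\,\mathrm{OPT}=\phi(W)\le\sum_{v\in W^*}\bigl(\phi(W)-\phi(\ell_v)\bigr)\le\sum_{v\in W^*}\bigl(g_v+\lambda c(K_v)\bigr)\le\lambda\,\mathrm{OPT}+\sum_{v\in W^*}g_v .$$
So $\sum_{v\in W^*}g_v\ge\lambda c(W^*)>0$, and among the nodes with $g_v>0$ there is one with $g_v\ge\lambda c(v)$. For this node $U_v\ne W$, and adding (3) yields $2g_v\ge\lambda c(U_v\setminus W)$. Hence $\rho(W,U_v)\ge\lambda/2$. □

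### 3.5 Potential Function Argument

We now prove Theorem 3. Step 1 correctly detects infeasibility. Every iteration enlarges $W$, so there are at most $n$ iterations, each with $\mathcal O(n^3)$ MST computations. The returned set is feasible, and its cost is zero if no iteration takes place.

Suppose there are $f\ge1$ iterations. Let $\phi_i$ be the excess after $i$ of them, and let $c_i$ be the cost paid in the $i$th. By Lemma 5,
$$c_i\le4\,\mathrm{OPT}\,\Bigl(1-\frac{\phi_i}{\phi_{i-1}}\Bigr).$$
The last factor is at most $1$, and it is at most $\ln(\phi_{i-1}/\phi_i)$ when $\phi_i>0$. Therefore
$$\sum_{i=1}^j c_i\le4\,\mathrm{OPT}\,\Bigl(1+\ln\frac{\phi_0}{\phi_{j-1}}\Bigr)\qquad(1\le j\le f).\tag{5}$$
Take $j=f$. By integrality $\phi_{f-1}\ge1$, and since $D\ge\mathrm{MST}(d_2)$ we have $\phi_0\le\mathrm{MST}(d_0)-\mathrm{MST}(d_2)\le R$. The total cost is thus at most $(4+4\ln R)\,\mathrm{OPT}$. □

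## 4 Unrestricted Edge Weights

The theorem of [KM+99] is now proved. This section goes beyond it by removing Assumption 2.

**Theorem 6** *For arbitrary nonnegative integer weights, the upgrading MST problem has a polynomial time algorithm with performance $(6+4\ln(3mn^2),\,1)$.*

**Proof.** We may assume that $V$ is feasible and $\varnothing$ is not. For every node cost $\gamma$ such that $A:=\{v:c(v)\le\gamma\}$ is feasible, we perform the three steps below. They take polynomial time and produce a feasible set, and we return the cheapest set produced. To bound its cost it suffices to consider $\gamma=\max_{v\in W^*}c(v)$, for which $W^*\subseteq A$ and $\gamma\le\mathrm{OPT}$.

*Step 1: shorten the gaps between weights.* Put $s:=D-\mathrm{MST}(d_A)\ge0$. Let $0=t_0<\dots<t_k$ list zero and all values $d_i(e)$, so that $k\le3m$. By (1), every $W\subseteq A$ satisfies
$$\mathrm{MST}(d_W)-\mathrm{MST}(d_A)=\sum_{j=0}^{k-1}(t_{j+1}-t_j)\,a_j(W),\tag{6}$$
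where $a_j(W):=\kappa_{t_j}(d_W)-\kappa_{t_j}(d_A)\in\{0,\dots,n-1\}$. The set $W$ is feasible exactly when this sum is at most $s$.

Replace each weight $t_j$ by $t'_j$, where
$$t'_0:=0,\qquad t'_{j+1}:=t'_j+\min\{t_{j+1}-t_j,\ s+1\}.$$
Replace $D$ by $s$ plus the new value of $\mathrm{MST}(d_A)$. The order of the weights is preserved, and hence so are the numbers $a_j(W)$. The sum in (6) changes only if a shortened gap has $a_j(W)\ge1$, and then it exceeds $s$ both before and after the change. So the same subsets of $A$ are feasible. From now on we work in the new instance, where (6) gives $\phi(\varnothing)\le3mn(s+1)$.

*Step 2: run the greedy algorithm.* Run GREEDY UPGRADE with $A$ in place of $V$ as the set of nodes that may be chosen. Stop as soon as $\phi(W)\le(s+1)/n$. The proofs of Lemma 5 and (5) need only that $W^*$ is a feasible set of cost $\mathrm{OPT}$ whose nodes may be chosen, so they still apply. The last iteration, if there is one, starts with excess greater than $(s+1)/n$. By (5),
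$$c(W)\le\bigl(4+4\ln(3mn^2)\bigr)\,\mathrm{OPT}.$$

*Step 3: improve one more edge.* If $W$ is still infeasible, then $\mathrm{MST}(d_W)-\mathrm{MST}(d_A)\ge s+1$. Let $T$ be an MST under $d_A$, and put $W_e:=W\cup(e\cap A)$ for $e\in T$. The minimum of the $n-1$ functions $d_{W_e}$ agrees with $d_A$ on $T$. By Lemma 4, some $e\in T$ therefore satisfies
$$\mathrm{MST}(d_W)-\mathrm{MST}(d_{W_e})\ge\frac{s+1}{n-1}\ge\phi(W).$$
We find such an edge by trying all edges of $T$. The set $W_e$ is feasible, and $c(W_e)\le c(W)+2\gamma\le c(W)+2\,\mathrm{OPT}$. □

## References

[CC+99] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li, *Approximation algorithms for directed Steiner problems*, J. Algorithms **33** (1999), 73–91.

[CK+08] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, *Incremental medians via online bidding*, Algorithmica **50** (2008), 455–478.

[CRT05] B. Chazelle, R. Rubinfeld, and L. Trevisan, *Approximating the minimum spanning tree weight in sublinear time*, SIAM J. Comput. **34** (2005), 1370–1379.

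[CZ05] G. Calinescu and A. Zelikovsky, *The polymatroid Steiner problems*, J. Comb. Optim. **9** (2005), 281–294.

[KM+99] S. O. Krumke, M. V. Marathe, H. Noltemeier, R. Ravi, S. S. Ravi, R. Sundaram, and H.-C. Wirth, *Improving minimum cost spanning trees by upgrading nodes*, J. Algorithms **33** (1999), 92–111. Statement numbers refer to the manuscript version.

[KP99] G. Kortsarz and D. Peleg, *Approximating the weight of shallow Steiner trees*, Discrete Appl. Math. **93** (1999), 265–285.

[KR95] P. Klein and R. Ravi, *A nearly best-possible approximation algorithm for node-weighted Steiner trees*, J. Algorithms **19** (1995), 104–115.

[PS95] D. Paik and S. Sahni, *Network upgrading problems*, Networks **26** (1995), 45–58.

[RG96] R. Ravi and M. X. Goemans, *The constrained minimum spanning tree problem*, Proc. SWAT'96, Lecture Notes in Computer Science, vol. 1097, 1996, pp. 66–75.

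[Wol82] L. A. Wolsey, *An analysis of the greedy algorithm for the submodular set covering problem*, Combinatorica **2** (1982), 385–393.

[You25] N. E. Young, *An improved approximation algorithm for k-Median*, arXiv:2511.12230, 2025.
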